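# The Price of Visual Bits: Tree-Structured Codebooks Cannot Reach the Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Large visual codebooks are usually built from simple decisions. An image feature is encoded by a sequence of thresholded projections, or "visual bits", or by its path through a vocabulary tree. This paper proves that such codebooks are inherently less efficient than unrestricted visual words, in every dimension and however they are trained or decoded. For white Gaussian features and at most one bit per dimension, we determine the optimum exactly: each visual bit explains at most 2/π units of variance, even if it is chosen after seeing the earlier bits. At all higher rates, visual bits need at least **one sixth of a bit per dimension** more than Shannon's limit. The same penalty holds at high resolution for every log-concave source. Bisecting the coordinates of a cube loses 0.255 bit, so no tree of hyperplanes recovers more than 35% of the space-filling gain of vector quantization. A positive penalty persists for every bounded branching factor, which includes hierarchical k-means.*

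## 1. Introduction

The bag of visual words model replaces each local image feature by an index into a codebook. An unrestricted codebook with $2^T$ words is expensive to search, so the index is commonly generated one decision at a time. Yang *et al*. [20] compose a word from visual bits, each obtained by thresholding a learned projection. Clustering forests [13] and random projection trees [5] let each hyperplane depend on the earlier outcomes. Vocabulary trees [15] apply k-means recursively, following the tree-structured vector quantizers of Buzo *et al*. [2].

A basic question is whether $T$ well-chosen bits can be as informative as $2^T$ unrestricted words. There is reason for optimism in high dimension. Gaussian sources can be refined in stages without loss [8], and greedy multistage encoders reach Shannon's limit when the number of choices per stage grows with the dimension [19]. However, the existing theory has two significant gaps when that number is bounded:

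- Sharp converses for threshold codes restrict the architecture. Shevchenko *et al*. [18] find the optimal Gaussian distortion of sign encoders with fixed projections and a *linear* decoder. This leaves open what adaptive projections or nonlinear decoders can gain. Converses that allow arbitrary encoders [1, 21] apply equally to unrestricted words, so they cannot separate the two.
- The loss of tree-structured quantizers has been estimated from experiments and from assumed cell shapes, notably by Neuhoff and Lee [14] (see the survey [9]). To our knowledge, no theorem has excluded a better tree whose loss vanishes as the dimension grows.

We address both issues. Theorem 1 gives the exact Gaussian optimum up to one bit per dimension, over all hyperplane trees and all decoders. Theorem 3, our main result, gives a penalty that vanishes neither with the dimension nor with the rate. We do not determine its exact value: for binary trees, the best constant lies between $1/6$ and $0.255$ bit per dimension.

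Our approach is related to stochastic localization [7], in its interpretation as revealing a noisy copy of the data [6]. We also use the localization lemma of Kannan, Lovász and Simonovits [10] and Caffarelli's contraction theorem [3]. The constant $2/\pi$ is familiar from estimation with one bit per sample [11]. The key new ingredient is Lemma 2. It shows that a convex split cannot be both informative about the noisy copy and highly useful to an observer who already has that copy.

## 2. A Converse Framework for Tree-Structured Codebooks

This section first defines the codebooks under study. We then bound what a single split can accomplish and sum that bound over the tree.

### 2.1. The Framework

Let $X\in\mathbb R^d$ be a low-level feature with a log-concave density. We call a density *$\alpha$-strongly log-concave* if it remains log-concave after multiplication by $e^{\alpha|x|^2/2}$. Every log-concave density has this property with $\alpha=0$, and $N(0,I_d)$ has it with $\alpha=1$. Entropies $H$, differential entropies $h$ and mutual information $I$ are in nats. The standard normal density and distribution function are $\varphi$ and $\Phi$.

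**Visual bits and trees** A *$b$-ary codebook* is a finite rooted tree of convex cells. The root is $\mathbb R^d$, and each internal cell is partitioned into at most $b$ convex children, up to null sets. The visual word $W$ is the leaf containing $X$. For $b=2$, each split is a visual bit $\mathbf 1[w^\top x>c]$, where $w$ and $c$ may depend on all previous bits. A fixed sequence of linear visual bits is a special case. Voronoi cells are convex, so hierarchical k-means with branching factor $b$ is also included.

**Rate and distortion** Let $T$ be the number of splits on the path to $W$. The rate in bits per dimension and the distortion are

$$R=\frac{\mathbb E[T]\log_2 b}{d},\qquad D=\frac1d\,\mathbb E\big|X-\mathbb E[X\mid W]\big|^2. \tag{1}$$

The conditional mean is the best decoder, so lower bounds on $D$ apply to every decoder. For $N(0,I_d)$, unrestricted codebooks approach $D=4^{-R}$ as $d\to\infty$.

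**Remark I** Distortion also measures discriminative power. Suppose that category $y$ generates features from $N(\varepsilon\theta_y,I_d)$, where the finitely many vectors $\theta_y$ have mean zero and covariance $I_d$ under the category prior. For a fixed codebook,

$$\Pr(W=w\mid y)=\Pr(w)\big(1+\varepsilon\,\theta_y^\top\mathbb E[X\mid w]+O(\varepsilon^2)\big),$$

with the right side computed under $N(0,I_d)$. A second-order expansion gives $I(y;W)=\tfrac12\varepsilon^2d(1-D)+o(\varepsilon^2)$, while the raw feature carries $\tfrac12\varepsilon^2d+o(\varepsilon^2)$. Thus $1-D$ is the fraction of category information retained when individual features are weak. In this model, supervised training does not evade our bounds.

**Remark II** Every split is charged in (1), and every cell must be convex. Nonlinear kernel bits are therefore outside the framework. So are trellis encoders, which discard most of their comparisons.

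### 2.2. Lower Bounds

For $p\in(0,1]$ and a probability vector $\mathbf p$, define

$$\lambda(p)=\frac{\varphi(\Phi^{-1}(p))}{p},\qquad \Psi(\mathbf p)=\sum_{i:\,p_i>0} p_i\,\lambda(p_i)^2,$$

with $\lambda(1)=0$. The first lemma is a standard consequence of Caffarelli's theorem. Its proof is given in Appendix A.

**Lemma 1** *Let $Z$ be $s$-strongly log-concave with $s>0$, and let $B$ be a finite-valued function of $Z$ with law $\mathbf p$. Then*

$$s\,\mathbb E\big|\mathbb E[Z\mid B]-\mathbb EZ\big|^2\le\Psi(\mathbf p).$$

*If $B$ takes two values, then $\Psi(\mathbf p)\le2/\pi$.*

This already settles the low-rate regime.

**Theorem 1** *For $X\sim N(0,I_d)$, every binary codebook satisfies*

$$D\ge1-\frac2\pi R.$$

*For every integer $T\le d$, the signs of $T$ coordinates attain equality.*

*Proof.* Conditioning on a convex cell preserves strong log-concavity, so Lemma 1 applies with $s=1$ at each internal cell $A$. The conditional means along the path form a martingale, and hence

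$$d(1-D)=\mathbb E\big|\mathbb E[X\mid W]\big|^2\le\frac2\pi\sum_A\Pr(A)=\frac2\pi\mathbb E[T].$$

The sign of one coordinate explains exactly $2/\pi$ of its variance. ∎

This argument gives nothing once $R\ge\pi/2$, because the cells shrink while the curvature of the density stays fixed. We restore curvature at the scale of the leaves by revealing

$$\tilde X=X+\sigma G,$$

where $G\sim N(0,I_d)$ is independent of $X$. The difficulty is that a balanced split may become very unbalanced given $\tilde X$. Very unbalanced splits are nearly as efficient as Shannon's limit allows, since $\Psi(\mathbf p)/H(\mathbf p)$ approaches 2. The next lemma shows that convexity prevents a tree from exploiting this. Define

$$C_2=1.085,\qquad C_b=1+\frac{\lambda(1/(200b))^2}{2\ln(200b)}\quad(b\ge3). \tag{2}$$

Appendix A shows that $1<C_b<2$.

**Lemma 2** *Let $f_1,\dots,f_k$, with $k\le b$, be positive continuous log-concave functions on $\mathbb R^d$ whose sum $f$ is a log-concave probability density. Let $p_i=f_i/f$ and $P_i=\int f_i$. Then*

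$$\int f\,\Psi(\mathbf p)\le C_b\Big(\int f\,H(\mathbf p)+\ln b-H(\mathbf P)\Big). \tag{3}$$

The proof is provided in Appendices B–E. Using Lemmas 1 and 2, we obtain an inequality for the whole tree. Write $\operatorname{mmse}(X\mid U)=\mathbb E|X-\mathbb E[X\mid U]|^2$.

**Theorem 2** *Let $X$ be $\alpha$-strongly log-concave, let $\sigma>0$, and put $s=\alpha+\sigma^{-2}$. Every $b$-ary codebook satisfies*

$$\mathbb E[T]\ln b\ \ge\ I(W;\tilde X)+\frac{s}{C_b}\Big(\operatorname{mmse}(X\mid\tilde X)-\operatorname{mmse}(X\mid\tilde X,W)\Big). \tag{4}$$

*Proof.* Discard cells of probability zero. Fix an internal cell $A$, condition on $X\in A$, and let $B$ be the child containing $X$. Let $f_i$ be the joint density of $\tilde X$ and the event $B=i$. Both $A$ and its children are convex, so each $f_i$ and their sum are Gaussian convolutions of log-concave functions. They are therefore positive, continuous and log-concave [16].

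Given $A$ and $\tilde X$, the law of $X$ is $s$-strongly log-concave. Put

$$\Delta_A=\mathbb E\Big[\big|\mathbb E[X\mid\tilde X,A,B]-\mathbb E[X\mid\tilde X,A]\big|^2\ \Big|\ A\Big].$$

Lemmas 1 and 2 give

$$s\Delta_A\le\int f\,\Psi(\mathbf p)\le C_b\big(\ln b-I(B;\tilde X\mid A)\big).$$

Multiply by $\Pr(A)$ and sum over the internal cells. The probabilities sum to $\mathbb E[T]$. The information terms sum to $I(W;\tilde X)$ by the chain rule. The terms $\Delta_A$ sum to the difference of errors in (4), by orthogonality of martingale increments. ∎

To state the main result, define

$$\gamma_b=\frac1{\ln2}\Big(\frac1{C_b}-\frac12+\frac12\ln\frac{C_b}2\Big),\qquad \eta(D)=\frac{h(X+\sqrt D\,G)-h(X)}{d\ln2}.$$

The quantity $\eta(D)$ does not depend on the codebook, and it tends to zero with $D$ for any source of finite variance and entropy [12]. For i.i.d. coordinates it is also independent of $d$.

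**Theorem 3** *The following hold for every dimension $d$ and every $b$-ary codebook.*

*(a) If $X\sim N(0,I_d)$ and $D\le1/2$, then*

$$R\ge\frac12\log_2\frac1D+\gamma_b.$$

*(b) If $X$ has any log-concave density, then*

$$R\ge\frac{h(X)}{d\ln2}-\frac12\log_2(2\pi eD)+\gamma_b-\eta(D).$$

*Here $\gamma_2>1/6$, every $\gamma_b$ is positive, and $\gamma_b=\Omega\big((\ln\ln b/\ln b)^2\big)$ as $b\to\infty$.*

*Proof.* Write $C=C_b$. Since $\mathbb E|\tilde X-\mathbb E[X\mid W]|^2=d(D+\sigma^2)$, the Gaussian maximum-entropy bound gives the first inequality below. Averaging $\tilde X$ and $\mathbb E[X\mid W]$ with weights proportional to $D$ and $\sigma^2$ gives the second:

$$h(\tilde X\mid W)\le\frac d2\ln\big(2\pi e(D+\sigma^2)\big),\qquad \operatorname{mmse}(X\mid\tilde X,W)\le\frac{dD\sigma^2}{D+\sigma^2}. \tag{5}$$

(a) Here $s=1+\sigma^{-2}$ and $\operatorname{mmse}(X\mid\tilde X)=d/s$. With $z=D(1+\sigma^2)/(D+\sigma^2)$, Eqns. (4) and (5) give

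$$R\ln2\ge\frac12\ln\frac zD+\frac{1-z}{C}.$$

As $\sigma$ varies, $z$ ranges over $(D,1)$. Choose $z=C/2$.

(b) Take $\alpha=0$ and $\sigma^2=(2/C-1)D\le D$, so that $D/(D+\sigma^2)=C/2$. Let $v=(h(\tilde X)-h(X))/d$, which lies in $[0,\eta(D)\ln2]$. Then $h(X\mid\tilde X)=\frac d2\ln(2\pi e\sigma^2)-dv$, and the maximum-entropy bound gives $\operatorname{mmse}(X\mid\tilde X)\ge d\sigma^2e^{-2v}$. Eqns. (4) and (5) now yield

$$R\ln2\ge\frac{h(X)}d-\frac12\ln(2\pi eD)+\gamma_b\ln2+v+\frac{e^{-2v}-1}{C}.$$

The last two terms sum to at least $-v$.

Finally, direct evaluation gives $\gamma_2=0.1671\ldots$. With $x=1-C_b/2>0$, we have

$$\gamma_b\ln2=\tfrac12\Big(\frac{x}{1-x}+\ln(1-x)\Big)\ge \frac{x^2}4.$$

The normal tail expansion $\lambda(e^{-L})^2=2L-\ln L+O(1)$ gives $x\sim\ln\ln b/(4\ln b)$. ∎

## 3. Evaluation

We evaluate the bounds by comparing them with classical quantizers.

### 3.1. Baseline Methods

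The first baseline quantizes each coordinate separately, which is a valid binary codebook. For Gaussian features we use sign bits and Lloyd–Max quantizers [9]. For features uniform on a cube we use repeated bisection. The other baselines are lattice quantizers [4] and Shannon's limit, neither of which is restricted to a tree.

### 3.2. Results

Table 1 summarizes the Gaussian case. Up to one bit per dimension the lower bound is attained, so adaptive projections, learned thresholds and nonlinear decoding provide no benefit. As the rate tends to zero, visual bits need $\pi\ln2\approx2.18$ times the rate of unrestricted words to explain the same variance.

Table 1. Distortion for white Gaussian features.

| $R$ | Unrestricted words | Lower bound for visual bits | Coordinate bits |
|---|---|---|---|
| 0.25 | 0.707 | 0.841 | 0.841 |
| 0.5 | 0.500 | 0.682 | 0.682 |
| 1 | 0.250 | 0.363 | 0.363 |
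| 2 | 0.0625 | 0.0787 | 0.1175 |
| 3 | 0.0156 | 0.0197 | 0.0345 |

Table 2 treats the uniform distribution on the unit cube at high resolution. Bisection gives $D=4^{-R}/12$ at integer rates, so the constant $\gamma_2$ in Theorem 3(b) cannot be raised above $\frac12\log_2(\pi e/6)\approx0.255$. The lower bound shows that no hyperplane tree, in any dimension, is as efficient as the eight-dimensional lattice $E_8$.

Table 2. High-resolution performance.

| Method | $D\cdot4^R$ | Excess bits per dimension |
|---|---|---|
| Coordinate bisection | 0.0833 | 0.255 |
| Every binary codebook | at least 0.0737 | at least 1/6 |
| $E_8$ lattice | 0.0717 | 0.146 |
| Leech lattice | 0.0658 | 0.084 |
| Shannon's limit | 0.0585 | 0 |

## 4. Conclusion

This paper shows that building visual words from convex splits with a bounded branching factor has an unavoidable cost. For Gaussian features and binary splits, the cost is determined exactly up to one bit per dimension, and it exceeds one sixth of a bit per dimension thereafter. Approaching Shannon's limit requires the branching factor to grow without bound. Whether coordinate bisection is exactly optimal at high resolution remains open.

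## Appendix A. Gaussian Tails and Proof of Lemma 1

Write $q=1-\Phi(u)$ and $L=\ln(1/q)$, and put $\lambda=\varphi(u)/q$ and $\mu=\varphi(u)/(1-q)$. With primes denoting derivatives in $u$,

$$L'=\lambda,\qquad\lambda'=\lambda(\lambda-u),\qquad\mu'=-\mu(\mu+u).$$

Sampford [17] proved that $0<\lambda'<1$ and $\lambda''>0$ for all real $u$. By reflection, $-1<\mu'<0$. Two consequences follow.

First, $\Lambda(L)=\lambda(e^{-L})^2$ has derivative $2\lambda'$ with respect to $L$. Therefore

$$\Lambda\text{ is convex},\qquad\Lambda(0)=0,\qquad 0<d\Lambda/dL<2\quad(L>0). \tag{6}$$

In particular, $1<C_b<2$.

Second, $\psi(q):=\Psi(q,1-q)=\lambda\mu$ satisfies

$$\frac{d\psi}{dL}=\mu(\lambda-\mu-2u)\le0\qquad(u\ge0), \tag{7}$$

because the bracket vanishes at zero and decreases. By symmetry, $\psi\le\psi(1/2)=2/\pi$.

To prove Lemma 1, fix a unit vector $e$ and let $U=\sqrt s\,e^\top Z$. This marginal is 1-strongly log-concave [16]. By Caffarelli's theorem [3], it has the law of $F(g)$, where $g\sim N(0,1)$ and $F$ is nondecreasing and 1-Lipschitz. Among events of probability $q$, an upper tail of $U$ has the largest covariance with $U$. Since $g-F(g)$ is nondecreasing, every such event $E$ satisfies

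$$\operatorname{Cov}(U,\mathbf 1_E)\le\operatorname{Cov}(F(g),\mathbf 1_{g>u})\le\operatorname{Cov}(g,\mathbf 1_{g>u})=\varphi(u).$$

Maximizing over $e$ gives $\sqrt s\,|\mathbb E[Z\mid E]-\mathbb EZ|\le\lambda(q)$. Square this and average over the values of $B$. ∎

## Appendix B. Reduction to One Dimension

We use the localization lemma with an equality constraint [10, Section 2]. Let $g_1,g_2$ be continuous on a closed ball in $\mathbb R^d$, with $\int g_1>0$ and $\int g_2=0$. Then there are an affine map $x(\cdot)$ from $[0,1]$ to the ball and a nonnegative affine function $l$ such that

$$\int_0^1g_1(x(\tau))\,l(\tau)^{d-1}d\tau>0,\qquad\int_0^1g_2(x(\tau))\,l(\tau)^{d-1}d\tau=0.$$

We apply this to inequalities of the form $\int f\,J(r)\le K(P)$. Here $r=f_i/f$, $P=\int fr$, and $J,K$ are bounded and continuous. If the inequality fails, it still fails after restricting $f$ to a large ball and renormalizing, and this changes $P$ arbitrarily little. Now take $g_1=f\,(J(r)-K(P))$ and $g_2=f\,(r-P)$. We obtain a counterexample on a segment with the same $P$. Multiplication by $l^{d-1}$ preserves all the log-concavity assumptions.

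It therefore suffices to consider a log-concave density $f$ on a segment. We parametrize the segment by its distribution function $t=F(\tau)\in[0,1]$. Integrals against $f$ become integrals in $dt$, and $r$ is continuous in $t$.

**Lemma 3** *Suppose that $f$ and $fr$ are log-concave, with $0<r\le1$, and let $S(t)=\int_t^1r$. Then $\kappa(t)=t\,r(t)/S(t)$ is nondecreasing. For $0<t_0<t<1$,*

$$\frac{S(t)}{S(t_0)}\le\Big(\frac{r(t)}{r(t_0)}\Big)^{\theta},\qquad\theta=\frac{\kappa(t_0)}{1+\kappa(t_0)}. \tag{8}$$

*Proof.* In the original coordinate, $\kappa$ is the product of $F/f$ and $fr/\int_\tau^1 fr$. Both factors are nondecreasing by log-concavity. Put $\kappa_0=\kappa(t_0)$. The inequality $\kappa(t)\ge\kappa_0$ gives

$$\frac{S(t)}{S(t_0)}\le\frac{t}{t_0}\cdot\frac{r(t)}{r(t_0)}.$$

Integrating $-S'/S=\kappa/t\ge\kappa_0/t$ gives $S(t)/S(t_0)\le(t/t_0)^{-\kappa_0}$. Multiply this by the $\kappa_0$-th power of the first bound to obtain (8). ∎

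## Appendix C. A Scalar Inequality

Let $C=1.085$ and $\chi(q)=\psi(q)-C\,H(q)$, where $H(q)$ is the binary entropy. Note that $\chi(q)=\chi(1-q)$. Define the nondecreasing function

$$\Xi(\ell)=-0.22+0.31(\ell-1.1)_++0.2(\ell-2)_++0.14(\ell-3.1)_++0.27(\ell-4.4)_+.$$

Its zero is $\ell_0=1.1+22/31$. Put $q_0=\frac12e^{-\ell_0}$.

**Lemma 4** *For $0<q\le1/2$ and $\ell=\ln\frac1{2q}$, we have $\chi(q)\le q\,\Xi(\ell)$.*

*Proof.* In the notation of Appendix A, $\ell=L-\ln2$ and

$$\xi:=\frac{\chi(q)}q=\Lambda(L)+\psi-C\Big(L+1-\sum_{j\ge1}\frac{q^j}{j(j+1)}\Big).$$

By (6) and (7), $d\xi/dL\le2-C=0.915$. Differentiating (7), and using $\lambda'\ge2/\pi$ for $u\ge0$, gives

$$\frac{d^2\psi}{dL^2}=\frac{\mu'(\lambda-\mu-2u)+\mu(\lambda'-\mu'-2)}{\lambda}\ge-\Big(2-\frac2\pi\Big)\frac q{1-q}.$$

The series contributes $C\sum_j jq^j/(j+1)\ge\frac C2\frac q{1-q}$ to the second derivative, and $\Lambda$ is convex. Hence $d^2\xi/dL^2\ge-0.83\,q/(1-q)$.

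The following table gives $\ell$ and $\xi$ to four decimals, together with an upper bound $M$ on $0.83\,q/(1-q)$.

| $u$ | 0 | 0.5 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|
| $\ell$ | 0 | 0.4828 | 1.1479 | 2.0128 | 3.0900 | 4.3885 |
| $\xi$ | −0.2309 | −0.2899 | −0.2268 | 0.0437 | 0.5859 | 1.4225 |
| $M$ | 0.830 | 0.371 | 0.157 | 0.060 | 0.020 | |

Between consecutive entries $\ell_-$ and $\ell_+$, the function $\xi$ is at most its chord plus $\frac M2(\ell-\ell_-)(\ell_+-\ell)$, with $M$ taken at the left entry.

- On the first two intervals, this quadratic is below $-0.225<\Xi$.
- On the other three, $\Xi$ exceeds the chord by at least $0.019$, while the correction is below $0.015$.
- Beyond the last entry, $\xi\le1.423+0.915(\ell-4.388)<1.465+0.92(\ell-4.4)\le\Xi$. ∎

Since $q=\frac12e^{-\ell}$, we can maximize $q\,\Xi$ and $q(\Xi+0.22)$ on each linear piece. Both maxima occur on the piece of slope $0.51$, with values $0.01425\ldots$ and $0.0219\ldots$. Thus, for $q\le1/2$,

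$$\chi(q)\le0.0145,\qquad\chi(q)\le0.022-0.22q,\qquad\chi(q)\le0\ \text{ if }q\ge q_0. \tag{9}$$

Define the nonincreasing function

$$\omega(\ell)=\big(0.249-0.11(\ell-1.1)_+\big)\mathbf 1[\ell<\ell_0].$$

Lemma 4 and the elementary inequality $0.029(e^\ell-1)\ge0.2(\ell-1.1)_+$ give

$$0.0145-\chi(q)\ge q\,\omega(\ell). \tag{10}$$

Finally, let $\bar\Xi$ equal $\Xi$ on $[0,\ell_0)$ and $\max(\Xi,0.029)$ on $[\ell_0,\infty)$. Then

$$\int_0^\infty\bar\Xi(\ell)\,\tfrac56e^{-5\ell/6}d\ell<0,\qquad\int_0^\infty\omega(\ell)\,e^{-5\ell/6}d\ell>0.22. \tag{11}$$

Indeed, the first integral with $\Xi$ in place of $\bar\Xi$ equals

$$-0.22+\tfrac65\big(0.31e^{-11/12}+0.2e^{-5/3}+0.14e^{-31/12}+0.27e^{-11/3}\big)<-0.004.$$

Passing to $\bar\Xi$ adds at most $0.029^2/0.62<0.002$. The second integral equals $0.225\ldots$.

## Appendix D. Proof of Lemma 2 for Visual Bits

The case $k=1$ is trivial. For $k=2$, let $p=p_1$ and $\delta=|P_1-\frac12|$. Pinsker's inequality gives $\ln2-H(\mathbf P)\ge2\delta^2$. By Appendix B, it suffices to prove

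$$\int_0^1\chi(p(t))\,dt\le2C\delta^2. \tag{12}$$

Suppose that (12) fails.

**A central crossing** Let $\epsilon=\int_0^1\min(p,1-p)$. The first two bounds in (9) give $\delta<0.082$ and $\epsilon<0.1-9.8\delta^2$. Hence $\delta+\epsilon<0.126$.

Each of $p$ and $1-p$ has integral at least $P:=\frac12-\delta>0.418$. At most $\epsilon$ of that integral comes from where it is the smaller of the two. Thus both $\{p\ge\frac12\}$ and $\{p\le\frac12\}$ have length greater than $0.374$, and both meet $[0.18,0.82]$. By continuity, $p(t_*)=\frac12$ for some $t_*$ in this interval.

We show that $\int_{t_*}^1\chi(p)\le C\delta^2$. Reflection gives the same bound on $[0,t_*]$, which contradicts the failure of (12).

**An exponential tail** If $\min(p,1-p)\ge q_0$ throughout $[t_*,1]$, the claim follows from (9). Otherwise, let $t_1$ be the first point after $t_*$ where this minimum equals $q_0$. Let $r$ be whichever of $p$ and $1-p$ attains it. Let $t_0$ be the last point of $[t_*,t_1]$ where $r=\frac12$. Then $\chi(p)\le0$ on $[t_*,t_0]$, and $q_0<r<\frac12$ on $(t_0,t_1)$.

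Put $S=\int_{t_0}^1r$, and let $\tau$ have density $r/S$ on $[t_0,1]$. Define

$$\ell(t)=\max_{t_0\le t'\le t}\ln\frac1{2r(t')}.$$

Applying (8) at the first point where $r=\frac12e^{-x}$ gives

$$\Pr(\ell(\tau)\ge x)\le e^{-\theta x},\qquad\theta=\frac{t_0}{t_0+2S}. \tag{13}$$

**The case $\theta\ge5/6$** We have $\chi(r(t))/r(t)\le\bar\Xi(\ell(t))$ on $[t_0,1]$. If $r(t)\le\frac12$, this follows from Lemma 4. If $r(t)>\frac12$, then $t>t_1$, so $\ell(t)\ge\ell_0$, and the ratio is at most $0.029$ by (9). Since $\bar\Xi$ is nondecreasing, (11) and (13) give

$$\int_{t_0}^1\chi(r)\le S\,\mathbb E\,\bar\Xi(\ell(\tau))<0.$$

**The case $\theta<5/6$** Use (10) on $[t_0,t_1]$ and (9) beyond $t_1$. Since $\omega$ is nonincreasing, (11) and (13) give $\mathbb E\,\omega(\ell(\tau))\ge0.22\,\theta$. Therefore

$$\int_{t_0}^1\chi(r)\le0.0145(1-t_0)-0.22\,\frac{t_0S}{t_0+2S}. \tag{14}$$

Suppose first that $t_0\ge10P/11$. The fraction in (14) equals $t_0(1-\theta)/2\ge t_0/12$. The right side is then at most

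$$0.0145-\Big(0.0145+\frac{0.22}{12}\Big)\frac{10P}{11}\le-0.0004+0.03\delta\le C\delta^2. \tag{15}$$

Suppose instead that $0.18\le t_0\le10P/11$. Since $\int_0^1r\ge P$ and $r\le1$, we have $S\ge P-t_0$. Substituting this in (14) gives an upper bound that is convex in $t_0$, so it suffices to check the endpoints. At $t_0=10P/11$ it equals the left side of (15). At $t_0=0.18$ the fraction exceeds $0.065$, and the bound is negative. ∎

## Appendix E. Proof of Lemma 2 for General Branching

Let $a=1/(200b)$, $L_0=\ln(1/a)$ and $\rho=\Lambda(L_0)/L_0$, so that $C_b=1+\rho/2$. By (6),

$$\Lambda(L)\le\rho L+(2-\rho)(L-L_0)_+. \tag{16}$$

Write $L_i=\ln(1/p_i)$. We claim that

$$\int f_i\,(L_i-L_0)_+\le\frac12\int f_iL_i\qquad\text{whenever }P_i\ge100a. \tag{17}$$

By Appendix B, it suffices to prove this on $[0,1]$, with $r=p_i$ and $P=\int_0^1 r\ge99a$. Let $N(x)=\int_{\{r\le x\}}r\,dt$. We first show that

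$$N(x)\le\frac{32x}P\,N(1/2)\qquad(0<x\le a). \tag{18}$$

If $N(1/2)\ge P/4$, this follows from $N(x)\le x$. Assume therefore that $N(1/2)<P/4$, and divide $[0,1]$ at the point where $S(t)=P/2$.

Suppose that the right part contributes to $N(x)$. Let $t'$ be its first point with $r(t')\le x$, and put $S'=S(t')\le P/2$. The contribution is at most $S'$. Consider any $t<t'$ with

$$S(t)\le\min\Big(\frac{3P}4,\frac{PS'}{8x}\Big).$$

Then $t\ge P-S(t)\ge P/4$, and the monotonicity of $\kappa$ gives $r(t)\le xS(t)/(tS')\le\frac12$. Since $x\le P/16$, it follows that

$$N(1/2)\ge\min\Big(\frac{3P}4,\frac{PS'}{8x}\Big)-S'\ge\min\Big(\frac P4,\frac{PS'}{16x}\Big).$$

Hence $S'\le16xN(1/2)/P$. Reflection gives the same bound for the left part, which proves (18). Consequently,

$$\int_0^1r\Big(\ln\frac ar\Big)_+dt=\int_0^a\frac{N(x)}x\,dx\le\frac{32}{99}N(1/2)\le\frac{32}{99\ln2}\int_0^1r\ln\frac1r\,dt.$$

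This proves (17), because $32/(99\ln2)<1/2$.

Call index $i$ *small* if $P_i<100a=1/(2b)$, and let $n$ be the number of small indices. For these we use $p_i(L_i-L_0)_+\le a/e$. Combining this with (16) and (17) gives

$$\int f\,\Psi(\mathbf p)=\sum_i\int f_i\,\Lambda(L_i)\le C_b\int f\,H(\mathbf p)+\frac{2an}e.$$

Pad $\mathbf P$ with zeros to length $b$. Then

$$\ln b-H(\mathbf P)=\sum_{i=1}^b\Big(P_i\ln(bP_i)-P_i+\frac1b\Big).$$

Every summand is nonnegative, and each small index contributes at least $0.15/b>2a/e$. Since $C_b>1$, Eqn. (3) follows. ∎
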